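\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\fs{\mathfrak{s}}
\def\1{{\bf 1}}
\def\id{{\rm id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\title{\bf Long-time limits of the noncolliding system \\ of continuous-time random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
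\maketitle

\begin{abstract}
We consider the noncolliding system of continuous-time simple symmetric random walks on $\Z$. We determine all limits of its single-time distribution when time tends to infinity and the finite initial configuration varies arbitrarily. They are the discrete sine processes and, up to translations and reflections, an explicit infinite-dimensional family of determinantal point processes, none of which is translation invariant. This family contains the discrete Bessel process. Its members appear only during short time intervals: for fixed $\varepsilon>0$, the times $t\geq T$ at which the distribution is $\varepsilon$-far from a sine process of explicit density have Lebesgue measure $O(1/T)$, uniformly in the initial configuration, and this order is optimal. The results extend to infinite initial configurations whose difference from each half-line has a divergent harmonic sum. If the reciprocals of the initial positions have a principal-value sum, the single-time distribution converges if and only if the initial configuration has a density.
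\end{abstract}

\section{Introduction}

The sine kernel governs the bulk eigenvalues of large Hermitian random matrices. Its lattice version
\[
K^{\sin}_{\rho}(x,y)=\frac{\sin(\pi\rho(y-x))}{\pi(y-x)},\qquad K^{\sin}_\rho(x,x)=\rho,\qquad 0\leq\rho\leq1,
\]
defines a determinantal point process (DPP) $\mu^{\sin}_\rho$ on $\Z$. Following Dyson \cite{Dys62}, one regards such point processes as the equilibria of noncolliding dynamics. For the infinite Dyson model with $\beta=2$, relaxation to equilibrium was proved by Katori and Tanemura \cite{KT10} from the configuration $\Z$, and recently by Assiotis and Li \cite{AL26}, after rescaling, from symmetric configurations with a power-law counting function.

Esaki \cite{Esa14} studied the noncolliding system of continuous-time simple symmetric random walks on $\Z$, which we call the noncolliding RW. He showed that it is determinantal and that it relaxes to a sine process from an equidistant configuration; see \cite{Kat15} for discrete time. He also noticed that one term of his kernel resembles the discrete Bessel kernel of \cite{BOO00,Joh01}. For noncolliding Bernoulli walks, Gorin and Petrov \cite{GP19} obtained the sine process from initial configurations that are balanced and whose local density is bounded away from $0$ and $1$. Zahra, Dubail and Sch\"utz, who call the noncolliding RW the symmetric Dyson exclusion process, proposed its hydrodynamic equation \cite{ZDS25} and derived the limit profile for an initial block \cite{ZDS26}.

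These relaxation theorems all impose some regularity on the initial configuration. Here we ask what the system can look like after a long time if nothing is imposed. Let $P_{\xi,t}$ be the distribution at time $t$ of the noncolliding RW started from a finite set $\xi\subset\Z$. We find all limits of $P_{\xi_n,t_n}$, where $t_n\to\infty$ and the sets $\xi_n$ are arbitrary (Theorem \ref{thm.class}). Besides the sine processes there is exactly one further family. It is built from the functions
\begin{align}
F(z)&=c_0z^k\exp\Big(\frac{\gamma}{z}+c_1z+c_2z^2+c_3z^3\Big)\prod_{|u_j|\leq1}\Big(1-\frac{u_j}{z}\Big)^{-\sgn u_j}\notag\\
&\qquad\times\prod_{|u_j|>1}\Big\{\Big(1-\frac{z}{u_j}\Big)e^{z/u_j+z^2/(2u_j^2)}\Big\}^{-\sgn u_j}.\label{prod}
\end{align}
Here $k\in\Z$, $c_0\in\R\setminus\{0\}$, $c_1,c_2\in\R$, $\gamma,c_3\geq0$, and $(u_j)$ is a finite or infinite sequence in $\R\setminus\{0\}$ with $\sum_j\min(|u_j|,|u_j|^{-3})<\infty$. We exclude only those $F$ for which $\Im(zF'/F)\geq0$ on the whole upper half-plane $\HH$. After a normalization, each of the others determines a number $\rho\in[0,1]$, two explicit contours $C_\pm$, and a DPP $\mu_F$ with the kernel
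\begin{equation}\label{KF}
K_F(x,y)=K_\rho^{\sin}(x,y)+\frac{1}{(2\pi i)^2}\int_{C_+}dz\int_{C_-}dw\,\frac{F(z)}{F(w)}\,\frac{(-z)^y(-w)^{-x-1}}{w-z}.
\end{equation}
The further limits are precisely the translates and reflections of the $\mu_F$, and none of them is translation invariant. They include the discrete Bessel process and the Schur measures with one Plancherel specialization (Remark \ref{rem.schur}).

Thus relaxation is not uniform in the initial configuration. We show that it becomes uniform once a very small set of times is removed. Put
\begin{equation}\label{gH}
g_\xi(z)=\prod_{u\in\xi}\frac{z-u}{z-u-1},\qquad H_{\xi,t}(z)=\frac t2\Big(\frac1{g_\xi(z)}-g_\xi(z)\Big)-z .
\end{equation}
The equation $H_{\xi,t}(w)=-i$ has a unique solution $w\in\HH$, and we define
\begin{equation}\label{rho}
\rho(\xi,t)=-\frac1\pi\arg g_\xi(w)\in[0,1].
\end{equation}
This is a microscopic version of the implicit equation for the density in \cite{ZDS25}. For every $\varepsilon>0$ we prove (Theorem \ref{thm.relax})
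\begin{equation}\label{bad}
\sup_\xi\ \Leb\big\{t\geq T:\ \dist(P_{\xi,t},\mu^{\sin}_{\rho(\xi,t)})>\varepsilon\big\}\leq\frac{C_\varepsilon}{1+T},\qquad T\geq0,
\end{equation}
where $\dist$ metrizes weak convergence. For small $\varepsilon$ the order $1/T$ is attained. Both theorems extend to infinite configurations whose difference from each half-line has a divergent harmonic sum. If $\sum_{u\in\xi,\,0<|u|\leq L}1/u$ converges as $L\to\infty$, we obtain a necessary and sufficient condition for relaxation (Theorem \ref{thm.inf}). Our results concern the distribution at one time, whereas those of \cite{Esa14,GP19} also cover several times.

The proof splits the walk into its left and right jumps. The left jumps are treated by the method of characteristics, which Huang \cite{Hua17} applied to noncolliding Poisson walks. The right jumps are treated by a double contour integral of the type given in \cite[Appendix A]{GP19}, where the sine kernel comes from the crossing of two contours as in \cite{Oko02}. The main new tool is a pair of descent curves that depends on the configuration only through the position of the critical point. It gives estimates valid for all configurations, including those with a degenerate critical point.

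Section 2 contains the splitting and a martingale. Section 3 defines the critical point and studies the functions (\ref{prod}). In Section 4 we construct the contours and analyze the kernel. The main theorems are stated and proved in Section 5.

\section{Noncolliding system}

\subsection{Construction}

A configuration is a subset of $\Z$, and $\mathfrak M=\{0,1\}^\Z$ carries the product topology. We enumerate the cylinder events as $U_1,U_2,\dots$ and put $\dist(P,P')=\sum_j2^{-j}|P(U_j)-P'(U_j)|$. If the kernels of a sequence of DPPs converge pointwise, the DPPs converge to a DPP with the limiting kernel.

Let $\xi=\{u_1<\dots<u_n\}$, $\eta=\{v_1<\dots<v_n\}$ and $h(\xi)=\prod_{j<k}(u_k-u_j)$. The noncolliding RW is the $h$-transform of independent walks killed at the first collision \cite{KOR,Esa14}. By the Karlin--McGregor formula \cite{KM59},
\begin{equation}\label{KM}
P_{\xi,t}(\{\eta\})=\frac{h(\eta)}{h(\xi)}\det_{1\leq j,k\leq n}\big[e^{-t}I_{|v_k-u_j|}(t)\big],
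\end{equation}
where $I_\nu$ is the modified Bessel function. By \cite[Theorem 5.2]{Esa14}, this is a DPP with the kernel
\begin{equation}\label{Esaki}
\sum_{u\in\xi}\sum_{v\in\Z}I_{|x-u|}(t)I_{|y-v|}(-t)\Phi_\xi^u(v),\qquad \Phi^u_\xi(v)=\prod_{u'\in\xi,\,u'\neq u}\frac{v-u'}{u-u'} .
\end{equation}
The same construction applies to walks that jump at rate one only to the right, or only to the left \cite{KOR}. We write $P^+_{\xi,\tau}$ and $P^-_{\xi,\tau}$ for the corresponding distributions at time $\tau$. They are given by (\ref{KM}) with Poisson probabilities as entries. Throughout the paper $\tau=t/2$.

\begin{lemma}\label{lem.split}
$P_{\xi,t}=\sum_\eta P^-_{\xi,\tau}(\{\eta\})P^+_{\eta,\tau}$.
\end{lemma}
\begin{proof}
The displacement of one symmetric walk at time $t$ is the difference of two independent Poisson variables with mean $\tau$. The claim follows from the Cauchy--Binet formula.
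\end{proof}

Distant particles act near the origin through the sum of their reciprocals. As in \cite{AL26}, we keep this information as an extra parameter. A \emph{state} is a pair $\fs=(\xi,\beta)\in\mathfrak M\times\R$, and we put
\[
g_\fs(z)=e^\beta\prod_{u\in\xi}\frac{z-u}{z-u-1}\,e^{1/u},\qquad z\in\HH,
\]
with the convention $1/0=0$. This function depends continuously on $\fs$. Here and below, convergence of holomorphic functions means locally uniform convergence on $\HH$. A finite set $\xi$ is identified with the state $(\xi,-\sum_{u\in\xi}1/u)$, in agreement with (\ref{gH}). Finite sets are dense among the states. Indeed, one can restrict $\xi$ to $[-L,L]$ and adjust the sum of reciprocals, up to an error $1/L$, by a block of particles outside $[-L,L]$.

\subsection{Associated martingales}

A \emph{Pick function} is a holomorphic function on $\HH$ with nonnegative imaginary part. In the left-jumping system, the particle at $u\in\eta$ jumps at rate $\ell_u=\Phi_\eta^u(u-1)\geq0$. Partial fractions give
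\begin{equation}\label{pf}
\frac1{g_\eta(z)}=1+\sum_{u\in\eta}\frac{\ell_u}{u-z}.
\end{equation}
Hence $1/g_\fs$ and $-g_\fs$ are Pick functions for every state $\fs$.

\begin{lemma}\label{lem.mart}
Let $(\eta_s)_{s\geq0}$ be a finite left-jumping system, and let $Z_s$ solve $dZ_s/ds=-1/g_{\eta_s}(Z_s)$ with $Z_0\in\HH$. As long as $Z_s\in\HH$, the process $G_s=g_{\eta_s}(Z_s)$ is a local martingale, and
\[
\frac{d}{ds}\langle G,\overline G\rangle_s\leq\frac{|G_s|}{(\Im Z_s)^3}.
\]
\end{lemma}
\begin{proof}
A jump from $u$ to $u-1$ multiplies $g=g_\eta(z)$ by $1-(z-u)^{-2}$. By (\ref{pf}), the generator applied to $g$ is $-g\sum_u\ell_u(z-u)^{-2}=-g\,(1/g)'=g'/g$. This cancels the term $g'\,dZ_s/ds$. The rate of quadratic variation is $|g|^2\sum_u\ell_u|z-u|^{-4}\leq|g|^2(\Im z)^{-3}\Im(1/g)$.
\end{proof}

\section{The class $\cN$ and critical points}

\subsection{Definition of $\cN$}

We use the following standard facts \cite{Don74}. A Pick function has a representation
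\begin{equation}\label{Nev}
\Pi(z)=c+bz+\int_\R\Big(\frac1{u-z}-\frac{\1(|u|>1)}{u}\Big)\nu(du),
\end{equation}
with $c\in\R$, $b\geq0$ and $\int(1+u^2)^{-1}\nu(du)<\infty$. Convergence of Pick functions implies vague convergence of their measures $\nu$. If $\Pi\not\equiv0$, the Schwarz--Pick lemma gives
\begin{equation}\label{Har}
\Big|\frac{\Pi'(z)}{\Pi(z)}\Big|\leq\frac1{\Im z},\qquad \Big|\frac{\Pi(z)}{\Pi(i)}\Big|^{\pm1}\leq\frac{(1+|z|)^2}{\Im z}.
\end{equation}
In particular, $|\Pi(iy)|/y$ is nonincreasing in $y$, and a family of Pick functions bounded at one point is normal.

For $\alpha\in\HH\cup\R$ put $q_\alpha(z)=(z-\alpha)(z-\bar\alpha)/(1+|\alpha|^2)$, and put $q_\infty=1$. Then $q_\alpha$ depends continuously on $\alpha$ in the compact space $\HH\cup\R\cup\{\infty\}$. Let $\cN$ be the set of all products $q_\alpha\Pi$, where $\Pi$ is a Pick function. This is a special case of the factorization of generalized Nevanlinna functions \cite{DLLS00}. We prove the properties that we need.

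\begin{lemma}\label{lem.N}
\begin{enumerate}
\item[\rm(i)] A function $N=q_\alpha\Pi\in\cN\setminus\{0\}$ determines $\alpha$. We call $\alpha=\alpha(N)$ its critical point.
\item[\rm(ii)] If $N_n\in\cN$ converge at each point of a dense subset of $\HH$, they converge locally uniformly to some $N\in\cN$. If $N\neq0$, then $\alpha(N_n)\to\alpha(N)$.
\item[\rm(iii)] If $\Pi$ is a Pick function and $\kappa\in\R$, then $\Pi-\kappa\,\id\in\cN$.
\item[\rm(iv)] Let $N\in\cN\setminus\{0\}$. Its critical point is $\infty$ if and only if $N$ is a Pick function. It is $a\in\HH$ if and only if $N(a)=0$. It is $a\in\R$ if and only if $N(a+iy)/(iy)$ has a limit in $(-\infty,0]$ as $y\downarrow0$.
\item[\rm(v)] If $\Pi\neq\id$ is a Pick function and $R=|\alpha(\Pi-\id)|\in(0,\infty)$, then $R/4\leq|\Pi(iR)|\leq4R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $q_\alpha\Pi_1=q_{\alpha'}\Pi_2\neq0$ with $\alpha\neq\alpha'$. Nonzero Pick functions have no zeros in $\HH$, so neither point is in $\HH$. Then $\Pi_2/\Pi_1$ is the square of an automorphism of $\HH$, and it takes a negative value. At such a point both $\Pi_1$ and $\Pi_2$ are real. Hence both are constant, a contradiction.

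(ii) Write $N_n=q_{\alpha_n}\Pi_n$. Along any subsequence with $\alpha_n\to\alpha$, the $\Pi_n$ converge on a dense set, hence locally uniformly to a Pick function. Now use (i).

(iii) By (\ref{Nev}) and (ii), it suffices to treat $N(z)=c-\kappa z+\sum_{j=1}^nm_j/(u_j-z)$ with $c$ real, $n\geq1$, distinct real $u_j$ and $\kappa,m_j>0$. This function has $n+1$ zeros. If all of them were real with $N'>0$, there would be at most one between consecutive poles and none in the two unbounded intervals. So there is a zero $\alpha$ that lies in $\HH$, or is real with $N'(\alpha)\leq0$. The rational function $N/q_\alpha$ vanishes at infinity and has only simple real poles with negative residues. Hence it is a Pick function.

(iv) Only the real case needs proof. If $\alpha=a$, the limit is $-\nu(\{a\})/(1+a^2)$. Conversely, suppose that the limit exists in $(-\infty,0]$ and $\alpha\neq a$. Then $q_\alpha(a)>0$, so $\Pi(a+iy)/(iy)$ has a limit in $(-\infty,0]$. Its real part $\Im\Pi(a+iy)/y$ is nonnegative and nonincreasing in $y$. So $\Pi$ is a real constant, which must be $0$. This is a contradiction.

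(v) Let $\alpha=\alpha(\Pi-\id)$ and $p=\Pi(iR)$. By (ii) and (iv), for small $\delta>0$ the self-map $\Pi+i\delta$ of $\HH$ has a fixed point in $\HH$, which tends to $\alpha$ as $\delta\downarrow0$. The Schwarz--Pick lemma gives in the limit $|p-\alpha|^2\leq|iR-\alpha|^2\Im p/R\leq2R|p|$. Hence $2-\sqrt3\leq|p|/R\leq2+\sqrt3$.
\end{proof}

The class $\cN$ is preserved by $N(z)\mapsto cN(Rz+b)$ for $c,R>0$ and $b\in\R$. We call $m_N=q_\alpha\nu$ the measure of $N=q_\alpha\Pi$. By Stieltjes inversion, it is the vague limit of $\pi^{-1}\Im N(x+iy)\,dx$ as $y\downarrow0$. The proof of (ii) shows that $N_n\to N$ implies $m_{N_n}\to m_N$ vaguely.

\subsection{Canonical products}

Let $\cP$ be the set of functions (\ref{prod}). It is preserved by $F(z)\mapsto z^kF(cz)$ for $k\in\Z$ and $c>0$. For $F\in\cP$ put $N_F(z)=zF'(z)/F(z)$, so that
\begin{equation}\label{NF}
N_F(z)=k-\frac\gamma z+c_1z+2c_2z^2+3c_3z^3+\sum_{|u_j|\leq1}\frac{|u_j|}{u_j-z}+\sum_{|u_j|>1}\frac{|u_j|z^3}{u_j^3(u_j-z)}.
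\end{equation}
We call $F$ \emph{elementary} if $F(z)=z^ke^{-\kappa z}\prod_j(z-u_j)^{-\sgn u_j}$, with $\kappa\in\R$ and a finite product.

\begin{lemma}\label{lem.P}
The set $\{N_F:F\in\cP\}$ is the closure of $\{N_F:F\text{ elementary}\}$, and it is contained in $\cN$. If $N_{F_n}\to N_F$, then $F_n(z)/F_n(w)\to F(z)/F(w)$ locally uniformly for $z,w\in\C\setminus\R$.
\end{lemma}
\begin{proof}
Elementary functions are closed under multiplication. Truncating the products in (\ref{prod}), we only have to approximate $e^{c/z}$, $e^{-cz^2}$, $e^{cz^2}$ and $e^{cz^3}$ for $c>0$. These are the limits as $n\to\infty$ of
\[
\Big(1+\frac c{nz}\Big)^n,\quad\Big(1+\frac zU\Big)^ne^{-nz/U},\quad\Big(1-\frac zU\Big)^{-n}e^{-nz/U},\quad\Big(\frac{V+z}{V-z}\Big)^ne^{-2nz/V},
\]
where $n=2cU^2=3cV^3/2$. For elementary $F$ we have $N_F\in\cN$ by Lemma \ref{lem.N}(iii). By Lemma \ref{lem.N}(ii), the same holds for all $F\in\cP$.

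Now let $N_{F_n}=q_{\alpha_n}\Pi_n\to N=q_\alpha\Pi$, where we may assume $\alpha_n\to\alpha$. The measure of $N_{F_n}$ has the form $\gamma\delta_0+\sum_j|u_j|\delta_{u_j}$, and this form is preserved by vague limits. Also $\int(1+u^4)^{-1}m_N(du)<\infty$. Multiply (\ref{Nev}) by $q=q_\alpha$. For $|u|\leq1$, the expression $(q(z)-q(u))/(u-z)$ is a polynomial in $z$ of degree at most one with bounded coefficients. For $|u|>1$,
\[
\frac{q(z)z}{u(u-z)}-\frac{q(u)z^3}{u^3(u-z)}
\]
is a polynomial in $z$ of degree at most two with coefficients $O(u^{-2})$. Hence $N$ has the form (\ref{NF}) with $c_3\geq0$ and some $k\in\R$.

Choose $r>0$ such that $\pm r$ differ from $\alpha$ and from all $u_j$. For large $n$, the function $F_n$ has no zeros or poles in a fixed neighborhood of $\pm r$. So the measure of $\Pi_n$ vanishes there, and (\ref{Nev}) shows that $N_{F_n}\to N$ uniformly on $|z|=r$. The numbers $(2\pi i)^{-1}\oint_{|z|=r}N_{F_n}\,dz/z$ are integers, and their limit lies in $k+\Z$. Thus $k\in\Z$. The last assertion follows by integrating $N_{F_n}(z)/z$ along a path that crosses $\R$ only at $r$.
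\end{proof}

\begin{defi}
Let $\cF$ be the set of $F\in\cP$ with $N_F\neq0$ and $|\alpha(N_F)|=1$. For $F\in\cF$ we write $N_F(z)=(z-\alpha)(z-\bar\alpha)\Pi(z)$ with $\alpha=\alpha(N_F)$, and put
\[
\rho(F)=1-\frac{\arg\alpha}\pi,\qquad\Lambda(F)=|\Pi(i)|>0.
\]
\end{defi}

If $F\in\cP$ and $N_F$ is not a Pick function, then $N_F$ and $N_F+1$ have distinct finite critical points by Lemma \ref{lem.N}(iv). Hence $F(cz)$ or $zF(cz)$ belongs to $\cF$ for some $c>0$. This is the normalization mentioned in Section 1.

\section{Determinantal point processes}

\subsection{Contours}

Let $F\in\cF$, $\alpha=\alpha(N_F)$ and $a=\Re\alpha\in[-1,1]$. In this subsection $c,C>0$ are absolute constants. Put
\[
\sigma(r)=\sgn(r-1)\sqrt{(r^2-1)/2-\log r},\qquad r>0 .
\]
This function is smooth and increasing, $\sigma(r)/r\to1/\sqrt2$ as $r\to\infty$, and $c\leq\sigma'\leq C$ on $[1/10,\infty)$. The derivative of $(r-1)^2-\sigma^2$ is $(r-1)^2/r$, so $\varphi(r):=r-1-\sigma(r)$ is positive for $r\neq1$. Define $r_\pm\in(1/10,1]$ by $r_\pm+\sigma(r_\pm)=\mp a$. For $r\geq r_\pm$ let $z_\pm(r)\in\HH\cup\R$ be given by
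\begin{equation}\label{curve}
|z_\pm(r)|=r,\qquad\Re z_\pm(r)=a\pm\sigma(r).
\end{equation}
The curve $z_\pm$ starts at $\mp r_\pm$ and passes through $\alpha$ at $r=1$. The directions of $z_+$ and $z_-$ at infinity are $\pi/4$ and $3\pi/4$. We have
\begin{equation}\label{geom}
|z_+(r)-z_-(s)|\geq c(|r-1|+|s-1|),\qquad|z_\pm'(r)|\leq\frac{Cr}{\sqrt{r-r_\pm}} .
\end{equation}
For the first bound, the distance is at least $\max(|r-s|,|\sigma(r)+\sigma(s)|)$. For the second, differentiate $(\Im z_\pm)^2=(r+\sigma\pm a)(\varphi+1\mp a)$. The first factor is comparable to $r-r_\pm$, and $|\varphi'|\leq C\sqrt\varphi$ on $[1/10,\infty)$.

The modulus of $F$ may be constant on these curves, so we move them slightly. Let $S'=F'/F$. Define $d(z)$ on $\HH\cup\R$ by
\[
\frac1{d(z)}=\frac1{\Im z}+\frac1{\big||z|-1\big|},
\]
with $d=0$ on $\R$ and on the unit circle. The function $d$ is $1$-Lipschitz. Since $S'=(z-\alpha)(z-\bar\alpha)\Pi/z$, the first bound in (\ref{Har}) gives
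\begin{equation}\label{S2}
|S''/S'|\leq2/d .
\end{equation}
Hence the vector field $d\,\overline{S'}/|S'|$, taken to be $0$ where $d=0$, is $3$-Lipschitz. Put
\[
T_\pm z=z\mp\varepsilon_0\,d(z)\,\overline{S'(z)}/|S'(z)|,\qquad T_\pm\bar z=\overline{T_\pm z}.
\]
We fix the absolute constant $\varepsilon_0\in(0,1/20]$ so small that (\ref{geom}) remains true, with other constants, for the curves $T_\pm z_\pm$. This is possible because $d(z)\leq||z|-1|$. The maps $T_\pm$ are homeomorphisms of $\C$ that fix $\R$ and the unit circle pointwise.

\begin{defi}
Let $\Omega_\pm$ be the image under $T_\pm$ of $\{z:\pm(\Re z-a)>\sigma(|z|)\}$, with $\sigma(0)=-\infty$. Let $C_\pm$ consist of the curve $T_\pm z_\pm$ and its complex conjugate, oriented so that $\Omega_\pm$ lies on the left. The kernel $K_F$ is given by {\rm(\ref{KF})} with these contours and $\rho=\rho(F)$.
\end{defi}

\begin{lemma}\label{lem.desc}
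For $r>r_+$ and $s>r_-$,
\[
\Big|\frac{F(T_+z_+(r))}{F(T_-z_-(s))}\Big|\leq\exp\Big\{-c\Lambda(F)\Big(\frac{d(z_+(r))^4}{r^3}+\frac{d(z_-(s))^4}{s^3}\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
The measure of $N_F$ has no atom at $\alpha$, so $F(\alpha)\neq0,\infty$. Put $q=(z-\alpha)(z-\bar\alpha)$ and $Q(z)=z^2/2-2az+\log z$. Then $Q'=q/z$, $S'=\Pi Q'$, and
\[
\Re Q(z)-\Re Q(\alpha)=(\Re z-a)^2-\sigma(|z|)^2 .
\]
Therefore $\frac d{dr}Q(z_\pm(r))=i\lambda$ with $\lambda$ real. For $r\neq1$ we have $1/r=\Re(z_\pm'/z_\pm)=\Re(i\lambda/q)$ and $\Im q=\pm2\sigma(r)\Im z_\pm$. These relations determine $\lambda$, and
\[
\frac d{dr}\log|F(z_\pm(r))|=-\lambda\Im\Pi=\mp\frac{|q|^2\,\Im\Pi}{2r\,\sigma(r)\Im z_\pm}.
\]
Since $\Im\Pi\geq0$, we get $|F(z_+(r))|\leq|F(\alpha)|\leq|F(z_-(s))|$.

By (\ref{S2}), $\Re(S'(z')/S'(z))\geq1/2$ whenever $d(z)>0$ and $|z'-z|\leq\varepsilon_0d(z)$. So $T_+$ decreases $\log|F(z)|$, and $T_-$ increases it, by at least $\varepsilon_0d(z)|S'(z)|/2$. By the second bound in (\ref{Har}), this is at least $c\Lambda(F)d(z)^4/|z|^3$ for $|z|\geq1/10$.
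\end{proof}

\begin{lemma}\label{lem.conv}
The integral in {\rm(\ref{KF})} converges absolutely. Let $F_n\in\cF$ and $x,y\in\Z$.
\begin{enumerate}
\item[\rm(i)] If $\Lambda(F_n)\to\infty$ and $\rho(F_n)\to\rho$, then $K_{F_n}(x,y)\to K^{\sin}_\rho(x,y)$.
\item[\rm(ii)] If $N_{F_n}\to N_F$ with $F\in\cF$, then $K_{F_n}(x,y)\to K_F(x,y)$.
\end{enumerate}
Both statements remain true if the integrand is multiplied by a factor that tends to $1$ uniformly.
\end{lemma}
\begin{proof}
Parametrize the two halves of $C_+$ by $r$ and those of $C_-$ by $s$. Conjugating one point does not change $|F|$ and does not decrease $|z-w|$. Up to powers of $r$ and $s$, the integrand is thus bounded by a constant times the exponential in Lemma \ref{lem.desc} times
\begin{equation}\label{sing}
(r-r_+)^{-1/2}(s-r_-)^{-1/2}(|r-1|+|s-1|)^{-1}.
\end{equation}
We have $d(z_\pm(r))\geq cr$ for $r\geq C$. Hence the tails are exponentially small, uniformly when $\Lambda$ is bounded below. One of $r_\pm$ is at most the root $r_0<1$ of $r+\sigma(r)=0$; say $r_-\leq r_0$. Since $|r-1|+|s-1|\geq|r-1|^{1/4}|s-1|^{3/4}$, the function (\ref{sing}) is bounded in $L^{5/4}$ on bounded sets, uniformly in $a$. So the integrands are uniformly integrable.

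In case (i) they tend to $0$ almost everywhere, because $d(z_\pm(r))>0$ for $r\neq r_\pm,1$. In case (ii) the parametrizations and their derivatives converge at these $r$, and the integrands converge by Lemma \ref{lem.P}. Vitali's theorem gives both claims.
\end{proof}

\subsection{Correlation kernel}

For finite $\eta$ and $\tau>0$ put
\[
\Psi_{\eta,\tau}(z)=\Gamma(\tfrac12-z)\,\tau^z\prod_{u\in\eta}(z-u-\tfrac12).
\]
Its zeros are negative and its poles are positive. By the Weierstrass product for $\Gamma$, it belongs to $\cP$. We write $N_{\eta,\tau}(z)=z\Psi'_{\eta,\tau}(z)/\Psi_{\eta,\tau}(z)$.

\begin{prop}\label{prop.pois}
Let $\eta_n$ be finite, $\tau_n,\Lambda_n>0$ and $R_n\to\infty$. Suppose that $N_{\eta_n,\tau_n}(R_n\,\cdot)/\Lambda_n\to N\neq0$ and $|\alpha(N)|=1$.
\begin{enumerate}
\item[\rm(i)] If $\Lambda_n\to\infty$, then $P^+_{\eta_n,\tau_n}\to\mu^{\sin}_\rho$ with $\rho=1-\arg\alpha(N)/\pi$.
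\item[\rm(ii)] If $\Lambda_n=1$, then $N=N_F$ for some $F\in\cF$, the kernel $K_F$ defines a DPP $\mu_F$, and $P^+_{\eta_n,\tau_n}\to\mu_F$.
\end{enumerate}
\end{prop}
\begin{proof}
By Lemma \ref{lem.N}(ii), we can multiply $R_n$ by a factor tending to $1$ so that $F_n=\Psi_{\eta_n,\tau_n}(R_n\,\cdot)\in\cF$. We drop the index $n$ from $\eta_n,\tau_n,R_n$.

The polynomials $y\mapsto\sum_{v\geq y}(-\tau)^{v-y}\Phi^u_\eta(v)/(v-y)!$, $u\in\eta$, have degree less than the cardinality of $\eta$. They are biorthogonal to the functions $x\mapsto\tau^{x-u}/(x-u)!$, $u\in\eta$. So $P^+_{\eta,\tau}$ is a biorthogonal ensemble \cite{Bor98}, and it is a DPP with the kernel
\[
K(x,y)=\sum_{u\in\eta,\,u\leq x}\ \sum_{v\geq y}\frac{(-1)^{v-y}\tau^{v-u}}{(x-u)!\,(v-y)!}\,\Phi^u_\eta(v),
\]
where we have omitted the factor $\tau^{x-y}$, which does not affect determinants.

Let $\Psi_y$ denote $\Psi_{\eta,\tau}$ with $\Gamma(\frac12-z)$ replaced by $\Gamma(y+\frac12-z)$. Take the contours of $F_n$, and let $R$ be large in terms of $x$ and $y$. We claim that
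\begin{align}
K(x,y)&=\frac1{(2\pi i)^2}\int_{RC_+}dz\int_{RC_-}dw\,\frac{\Psi_y(z)}{\Psi_{x+1}(w)(w-z)}\notag\\
&\qquad-\frac1{2\pi i}\int_{R\alpha}^{R\bar\alpha}\frac{\Gamma(y+\frac12-z)}{\Gamma(x+\frac32-z)}\,dz,\label{Kint}
\end{align}
where the last path is the arc of $|z|=R$ through $-R$.

Suppose first that $|a|<1$. Then $\Omega_+\supset[-1/10,\infty)$ and $\Omega_-\supset(-\infty,1/10]$. The Gamma factors decay faster than exponentially, so we can evaluate both integrals by residues. The poles of $1/\Psi_{x+1}$ are the points $u+\frac12$ with $u\in\eta$, $u\leq x$, and the residues are
\[
b_u=\frac{\tau^{-u-1/2}}{(x-u)!\prod_{u'\in\eta,\,u'\neq u}(u-u')}.
\]
The $w$-integral, divided by $2\pi i$, is therefore
\[
\sum_u\frac{b_u\Psi_y(z)}{u+\frac12-z}+\1(z\in R\Omega_-)\frac{\Gamma(y+\frac12-z)}{\Gamma(x+\frac32-z)} .
\]
In the $u$th summand, the denominator cancels a factor of the polynomial in $\Psi_y$. The residue of this summand at $z=v+\frac12$, $v\geq y$, is the $(u,v)$ term of $K(x,y)$. By (\ref{geom}), the contours meet only at $\alpha$ and $\bar\alpha$. So $C_+\cap\Omega_-$ is the part of $C_+$ in the unit disc, which runs from $\alpha$ to $\bar\alpha$ through $-r_+$. This gives (\ref{Kint}).

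If $a=\pm1$, use $a'\in(-1,1)$ in (\ref{curve}), keep the maps $T_\pm$, and let $a'\to a$. Since $F_n(\alpha)\neq0,\infty$, the contours stay away from the poles of the respective factors. The uniform integrability of (\ref{sing}) gives (\ref{Kint}) in the limit.

Finally, $\Psi_y(Rz)=F_n(z)(-Rz)^y(1+O(1/R))$ uniformly for $|z|\geq1/20$. Hence $R^{x-y}K(x,y)$ is given by (\ref{KF}) for $F_n$, with the integrand multiplied by $1+O(1/R)$ and an additive error $O(1/R)$. Lemmas \ref{lem.P} and \ref{lem.conv} give the assertions.
\end{proof}

\section{Long-time limits}

\subsection{Elimination of the left jumps}

For finite $\xi$ and $t=2\tau>0$, define the Pick functions $A=\tau/g_\xi$ and $B=-\tau g_\xi$. Then $H=H_{\xi,t}=A+B-\id\in\cN$. For $z\in\HH$, the function $A+z-\id$ belongs to $\cN$. By Lemma \ref{lem.N}(iv), its critical point is not $\infty$ since $A(iy)=o(y)$, and it is not real since $\Im z>0$. Hence
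\[
\omega(z)=z+A(\omega(z))
\]
has a unique solution $\omega(z)\in\HH$. It is a simple zero, so $\omega$ is holomorphic. This is a subordination function as in \cite{Bia97}. The same argument shows that $H+i$ has a unique zero in $\HH$, which justifies (\ref{rho}). The Pick function $f=B\circ\omega$ is bounded at $i\infty$ and satisfies
\begin{equation}\label{fH}
f-\id=H\circ\omega,\qquad f\cdot(\omega-\id)=-\tau^2 .
\end{equation}
For sequences $(\xi_n,t_n)$ and $R_n$ we often omit the index $n$. We write $X=O_P(\delta)$ if the sequence $X/\delta$ is tight.

\begin{lemma}\label{lem.LLN}
Suppose that $\tau\to\infty$ and $\tau=O(R)$. Fix $z\in\HH$, and suppose that $|f(Rz)|/R$ is bounded away from $0$. If $\eta$ has the distribution $P^-_{\xi,\tau}$, then, with the principal logarithm,
\[
N_{\eta,\tau}(Rz)=Rz\log\frac{f(Rz)}{Rz}+O_P(\tau/R).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem.mart} with $\eta_0=\xi$, $\eta_\tau=\eta$ and $Z_0=\omega(Rz)$. Then $G_0=-f(Rz)/\tau$, so $\tau/|G_0|=O(\tau^2/R)=O(R)$. The segment $Z_0-s/G_0$, $0\leq s\leq\tau$, ends at $Rz$, and its imaginary part is nonincreasing.

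Stop the process when $|G_s/G_0-1|\geq\delta$, where $\delta\leq1/2$ is a constant. Up to this time,
\begin{equation}\label{Zs}
|Z_s-Z_0+s/G_0|\leq\frac{2\tau}{|G_0|}\sup_{s'<s}|G_{s'}/G_0-1|,\qquad s\leq\tau .
\end{equation}
For small $\delta$ this gives $\Im Z_s\geq R\Im z/2$. The stopped martingale $G_s/G_0$ then has predictable quadratic variation $O(\tau|G_0|^{-1}R^{-3})=O(\tau^2/R^4)$ at time $\tau$. By Doob's inequality, the probability of stopping by time $\tau$ tends to $0$, and $\sup_{s\leq\tau}|G_s/G_0-1|=O_P(\tau/R^2)$. By (\ref{Zs}), $Z_\tau=Rz+O_P(\tau/R)$. The first bound in (\ref{Har}) now gives
\[
-\tau g_\eta(Rz)=f(Rz)\big(1+O_P(\tau/R^2)\big).
\]

Put $w=Rz$. Since $\log g_\eta(w)=\sum_{u\in\eta}\int_u^{u+1}dv/(w-v)$, the midpoint rule gives $\sum_{u\in\eta}(w-u-\frac12)^{-1}=\log g_\eta(w)+O(R^{-2})$, uniformly in $\eta$. Stirling's formula gives $(\Gamma'/\Gamma)(\frac12-w)=\log(-w)+O(R^{-2})$. Hence
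\[
N_{\eta,\tau}(w)=w\log\big(-\tau g_\eta(w)/w\big)+O(1/R),
\]
and the lemma follows.
\end{proof}

\begin{prop}\label{prop.sym}
Suppose that $\tau\to\infty$ and $\tau=O(R)$, and put $D_n(z)=f(Rz)-Rz$. Suppose that $f(R\,\cdot)/R$ converges to a Pick function $\psi$, and that $D_n/\Lambda_n\to N\neq0$ with $\Lambda_n>0$ and $|\alpha(N)|=1$.
\begin{enumerate}
\item[\rm(i)] If $\Lambda_n\to\infty$, then $P_{\xi_n,t_n}\to\mu^{\sin}_\rho$ with $\rho=1-\arg\alpha(N)/\pi$.
\item[\rm(ii)] If $\Lambda_n=1$ and $\tau=o(R)$, then $N=N_F$ for some $F\in\cF$, and $P_{\xi_n,t_n}\to\mu_F$.
\end{enumerate}
\end{prop}
\begin{proof}
If $\psi=\id$, then $Rz\log(f(Rz)/(Rz))=D_n(z)(1+o(1))$. In both cases Lemma \ref{lem.LLN} gives $N_{\eta,\tau}(Rz)/\Lambda_n\to N(z)$ in probability.

If $\psi\neq\id$, we are in case (i), and $\psi-\id$ is a positive multiple of $N$. In particular $\psi\neq0$, since $\alpha(-\id)=0$. Lemma \ref{lem.LLN} gives
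\[
N_{\eta,\tau}(Rz)/R\to N^*(z):=z\log(\psi(z)/z)\quad\text{in probability}.
\]

Realize all the $\eta_n$ on one probability space. Every subsequence has a further subsequence along which these limits hold almost surely on a countable dense set. By Lemma \ref{lem.N}(ii) they then hold locally uniformly, and $N^*\in\cN$. As $z$ tends vertically to $\alpha(N)$, we have $\psi(z)/z\to1$ and $N^*(z)/(\psi(z)-z)\to1$. So $\alpha(N^*)=\alpha(N)$ by Lemma \ref{lem.N}(iv). Proposition \ref{prop.pois} now shows that $P^+_{\eta,\tau}$ converges almost surely to the asserted nonrandom limit. Lemma \ref{lem.split} and bounded convergence finish the proof.
\end{proof}

\begin{cor}\label{cor.crit}
Suppose that $\tau\to\infty$, $\tau=o(R)$, $B(R\,\cdot)/R\to\id$ and $H(R\,\cdot)\to N_F$ with $F\in\cF$. Then $P_{\xi_n,t_n}\to\mu_F$.
\end{cor}
\begin{proof}
Since $AB=-\tau^2$, we have $A(R\,\cdot)/R\to0$. So $\omega(R\,\cdot)/R\to\id$ by Lemma \ref{lem.N}(ii). By (\ref{fH}), Proposition \ref{prop.sym}(ii) applies.
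\end{proof}

\subsection{Classification}

We first show that a suitable scale $R$ always exists.

\begin{prop}\label{prop.dich}
Let $\xi_n$ be finite and $t_n\to\infty$. Along a subsequence, one of the following holds.
\begin{enumerate}
\item[\rm(I)] $\rho(\xi_n,t_n)\to\rho$ and $P_{\xi_n,t_n}\to\mu^{\sin}_\rho$ for some $\rho\in[0,1]$.
\item[\rm(II)] $P_{\xi_n,t_n}$ converges to the image of some $\mu_F$, $F\in\cF$, under a translation or reflection of $\Z$. Moreover, there are $c>0$ and $R_n\geq ct_n^2$ such that $H_{\xi_n,t_n}(iy)$ is bounded uniformly in $n$ and $y\in[R_n,2R_n]$.
\end{enumerate}
\end{prop}
\begin{proof}
We pass to subsequences without further mention.

\emph{Step 1: orientation.} The reflection $u\mapsto-1-u$ replaces $g_\xi(z)$ by $1/g_\xi(-z)$ and $H(z)$ by $-H(-z)$. It preserves $\rho(\xi,t)$ and $|H(iy)|$, and it inverts $|g_\xi(iy)|$. So we may assume $|g_\xi(40i\tau)|\geq1$. Then
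\begin{equation}\label{O}
|f(z)|\geq\tau/42\qquad\text{for }z\in\HH,\ |z|\leq2\tau .
\end{equation}
Indeed, otherwise $r=|\omega(z)|>40\tau$ by (\ref{fH}). Lemma \ref{lem.N}(v), applied to $A+z$, gives $|A(ir)|\geq r/4-2\tau>r/5$. Since $|A(iy)|/y$ is nonincreasing, $|A(40i\tau)|>8\tau$, contrary to the assumption.

\emph{Step 2: the scale.} The functions $f-\id+b$, $b\in\{0,1\}$, have finite critical points. Choose $b$ for which the modulus of the critical point is largest, and replace $\xi$ by $\xi-b$. This replaces $f(z)$ by $f(z+b)$ and $H(z)$ by $H(z+b)+b$. The bound (\ref{O}) still holds for $|z|\leq\tau$. Put $R=|\alpha(f-\id)|$. By the choice of $b$, there is $b'\in\{-1,1\}$ with
\begin{equation}\label{max}
|\alpha(f-\id+b')|\leq R+2 .
\end{equation}
By Lemma \ref{lem.N}(iv), $f(z)-z\to0$ as $z$ tends vertically to $\alpha(f-\id)$. So (\ref{O}) gives $R\geq\tau/42$. By Lemma \ref{lem.N}(v), we may assume $f(R\,\cdot)/R\to\psi$. Write
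\[
D_n(z)=f(Rz)-Rz=(z-\alpha_n)(z-\bar\alpha_n)\Pi_n(z),\qquad|\alpha_n|=1,\quad\Lambda_n=|\Pi_n(i)| .
\]
We may assume that $\alpha_n\to\alpha$, $D_n/\Lambda_n\to N\neq0$ and $\Lambda_n\to\Lambda\in[0,\infty]$. If $\Lambda=0$, then $D_n+b'$ tends to the constant $b'$, whose critical point is $\infty$. This contradicts (\ref{max}). Hence $\Lambda>0$.

\emph{Step 3: the case $\Lambda=\infty$.} By Proposition \ref{prop.sym}(i), the limit is $\mu_\rho^{\sin}$ with $\rho=1-\arg\alpha/\pi$. Let $w$ be the point in (\ref{rho}) and $Z=B(w)+i$, both taken before the translation. Then $\omega(Z)=w$ and $f(Z)-Z+i=0$. After the translation, $(Z-b)/R\in\HH$ is thus the critical point of $D_n-b+i\in\cN$. This function divided by $\Lambda_n$ tends to $N$. Hence $B(w)/R\to\alpha$, which means that $\rho(\xi_n,t_n)\to\rho$. This is case (I).

\emph{Step 4: the case $\Lambda<\infty$.} Now $D_n$ converges, so $\psi=\id$. If $\tau/R\geq c>0$ along a subsequence, (\ref{O}) would give $|\psi(z)|\geq c/42$ for $|z|<c$. Thus $\tau=o(R)$. By Proposition \ref{prop.sym}(ii), $D_n\to N_F$ for some $F\in\cF$, and the limit is $\mu_F$.

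By (\ref{fH}), $\omega(R\,\cdot)/R\to\id$. On each compact set these maps have, for large $n$, inverses that tend to $\id$. Using (\ref{fH}) again, we get
\[
H(Rz)\to N_F(z),\qquad\frac R{\tau^2}A(Rz)\to-\frac1z .
\]
By the second limit, the measure of $A(R\,\cdot)$ gives mass $(1+o(1))\tau^2/R$ to $[-1,1]$. It is dominated by the measure of $H(R\,\cdot)$, whose mass on $[-1,1]$ is bounded by the first limit. Hence $\tau^2=O(R)$. This is case (II).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm.class}
For every $F\in\cF$, the kernel $K_F$ defines a DPP $\mu_F$ on $\Z$, and $\mu_F$ is not translation invariant. A probability measure on $\mathfrak M$ is the limit of $P_{\xi_n,t_n}$, for some finite configurations $\xi_n$ and some times $t_n\to\infty$, if and only if it is one of the following:
\begin{enumerate}
\item[\rm(a)] a sine process $\mu_\rho^{\sin}$ with $0\leq\rho\leq1$;
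\item[\rm(b)] the image of $\mu_F$, $F\in\cF$, under a map $x\mapsto\pm x+k$, $k\in\Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Proposition \ref{prop.dich}.

\emph{Every measure in {\rm(b)} occurs.} Let $F_0=z^ke^{-\kappa z}\prod_j(z-u_j)^{-\sgn u_j}$ be elementary, and fix $\tau$. For large $R$ choose distinct integers $v_j=Ru_j+O(1)$. Start from the half-line $\{-k,-k+1,\dots\}$, add the negative $v_j$, and remove the positive $v_j$. For a suitable $\beta$, the resulting state $\fs$ has
\[
-\tau g_\fs(z)=\Big(1-\frac\kappa R\Big)(z+k)\prod_j\Big(\frac{z-v_j}{z-v_j-1}\Big)^{-\sgn u_j}.
\]
As $R\to\infty$,
\[
-\tau g_\fs(Rz)-Rz\to k-\kappa z-\sum_j\frac{z\sgn u_j}{z-u_j}=N_{F_0}(z).
\]
Now let $F\in\cF$ and $t_n=n$. By Lemma \ref{lem.P} and the density of finite sets among the states, there are $R_n\geq n^3$ and finite $\xi_n$ with $B(R_nz)-R_nz\to N_F(z)$. Then $A(R_n\,\cdot)=-\tau^2/B(R_n\,\cdot)\to0$. By Corollary \ref{cor.crit}, $\mu_F$ exists and $P_{\xi_n,t_n}\to\mu_F$. Translating or reflecting $\xi_n$ gives the rest of (b).

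\emph{Every measure in {\rm(a)} occurs.} The set of limits is closed. For $\theta>0$ and $|k|\leq2\theta$, the function $F=z^ke^{\theta(1/z-z)}$ belongs to $\cF$, with $\Re\alpha=k/(2\theta)$ and $\Lambda(F)=\theta$. Let $\theta\to\infty$ and use Lemma \ref{lem.conv}(i).

\emph{No $\mu_F$ is translation invariant.} Applying Corollary \ref{cor.crit} to the configurations $\xi_n-k$ above, we see that if $z^kF(cz)$ belongs to $\cF$, its DPP is a translate of $\mu_F$. Write $N_F=(z-\alpha)(z-\bar\alpha)\Pi$ and $L(r)=r^2|\Pi(ir)|$. By (\ref{Har}), $L(r)\to\infty$ as $r\to\infty$. Along some sequence $r_j\to\infty$,
\[
N_F(r_jz)/L(r_j)\to\widetilde N(z)=z^2\widetilde\Pi(z),
\]
with a nonzero Pick function $\widetilde\Pi$. For $\lambda\in\R$ put $k_j=\lfloor\lambda L(r_j)\rfloor$. The functions $(N_F(r_j\,\cdot)+k_j)/L(r_j)\in\cN$ tend to $\widetilde N+\lambda$. By Lemma \ref{lem.N}, the critical point $\alpha_\lambda$ of $\widetilde N+\lambda$ is finite, the map $\lambda\mapsto\alpha_\lambda$ is continuous and injective, and $\alpha_0=0$.

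Let $\lambda\neq0$. For large $j$ there is $c_j\sim|\alpha_\lambda|r_j$ with $F_j(z)=z^{k_j}F(c_jz)\in\cF$, and $\Lambda(F_j)\to\infty$. By Lemma \ref{lem.conv}(i), the translates $\mu_{F_j}$ of $\mu_F$ tend to the sine process of density $1-\arg\alpha_\lambda/\pi$. If $\mu_F$ were translation invariant, all $\alpha_\lambda$ would lie on one ray. Then $|\alpha_\lambda|$ would be a continuous injective function on $\R$ with a minimum at $\lambda=0$, which is impossible.
\end{proof}

\begin{remark}\label{rem.schur}
Suppose that $F(z)=z^ke^{\gamma/z-\kappa z}\prod_j(1-u_j/z)^{-\sgn u_j}\in\cF$, with $\kappa>0$ and $\sum_j|u_j|<\infty$. Then $C_\pm$ can be closed and moved to large circles with $|z|>|w|$. The residue at $w=z$ cancels the sine term. Up to a translation and a reflection, what remains is Okounkov's kernel \cite{Oko01} for the Schur measure with one Plancherel specialization and one arbitrary Schur-positive specialization. For $F=e^{\theta(1/z-z)}$ we get
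\[
K_F(-1-x,-1-y)=\sum_{j\geq1}J_{x+j}(2\theta)J_{y+j}(2\theta).
\]
So the discrete Bessel kernel, which appears as an analogy in \cite[Remark 1]{Esa14}, is an actual long-time limit of the noncolliding RW. The choices $F=e^{c_1z+c_2z^2}$ and $F=e^{c_1z+c_3z^3}$ give integrands of the kinds found in the discrete Hermite kernel \cite{BO07} and the cusp-Airy kernel \cite{DJM16}.
\end{remark}

\subsection{Relaxation phenomenon}

\begin{theorem}\label{thm.relax}
For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for all finite $\xi$ and all $T\geq0$,
\[
\Leb\big\{t\geq T:\ \dist(P_{\xi,t},\mu^{\sin}_{\rho(\xi,t)})>\varepsilon\big\}\leq\frac{C_\varepsilon}{1+T}.
\]
Conversely, there is $\varepsilon>0$ with the following property. For every large $T$ there is a finite $\xi$ such that $\inf_\rho\dist(P_{\xi,t},\mu^{\sin}_\rho)>\varepsilon$ for all $t$ in a subinterval of $[T,\infty)$ of length $2/T$.
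\end{theorem}
\begin{proof}
Call $t$ bad if $\dist(P_{\xi,t},\mu^{\sin}_{\rho(\xi,t)})>\varepsilon$. There is $M\geq1$, depending only on $\varepsilon$, such that for every bad $t\geq M$,
\begin{equation}\label{crit}
|H_{\xi,t}(iy)|\leq M\quad\text{for some }y\in\{1,2,4,8,\dots\}\text{ with }y\geq t^2/M .
\end{equation}
Otherwise we could take a counterexample $(\xi_n,t_n)$ for each $M=n$, and neither case of Proposition \ref{prop.dich} could hold.

Let $T\geq2M$, and fix $y\geq T^2/M\geq2M$. By (\ref{gH}), $H_{\xi,t}(iy)=t\lambda-iy$, where $\lambda\in\C$ does not depend on $t$. If some $t\leq\sqrt{My}$ satisfies $|t\lambda-iy|\leq M$, then $|\lambda|\geq y/(2\sqrt{My})$. All such $t$ then lie in an interval of length $2M/|\lambda|\leq4M^{3/2}y^{-1/2}$. Summing over the powers of two $y\geq T^2/M$, we find that the bad times $t\geq T$ have measure at most $14M^2/T$. Enlarging the constant covers $T<2M$.

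For the converse, note that $-z/T$ equals $g_\fs(z)$ for a state with the configuration $\{0,1,2,\dots\}$. Choose finite sets $\xi_T$ with $g_{\xi_T}(T^2z)=-Tz(1+o(T^{-2}))$ as $T\to\infty$. Let $\tau=T-\theta^2/T$ with $1\leq\theta^2\leq2$, and put $R=T^2/\theta$. Then $B(R\,\cdot)/R\to\id$ and
\[
H(Rz)=-\theta(z+1/z)+o(1),
\]
uniformly in $\theta$. By Corollary \ref{cor.crit}, $P_{\xi_T,2\tau}$ approaches $\mu_F$ with $F=e^{\theta(1/z-z)}$, uniformly in $\theta$. By Lemma \ref{lem.conv}(ii) and Theorem \ref{thm.class}, these $\mu_F$ form a compact set disjoint from the compact set of sine processes. The times $t=2\tau$ fill an interval of length $2/T$.
\end{proof}

\subsection{Extension to infinite particle systems}

Let $\fs=(\xi,\beta)$ be a state and $g=g_\fs$, and let $\chi$ be the indicator of $\bigcup_{u\in\xi}[u,u+1]$. Then
\begin{align}
-\frac{\arg g(iy)}\pi&=\frac1\pi\int_\R\frac{y\chi(v)}{y^2+v^2}\,dv=:\varrho(y),\notag\\
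\log\Big|\frac{g(iy)}{g(i)}\Big|&=\int_\R\chi(v)\Big(\frac v{1+v^2}-\frac v{y^2+v^2}\Big)dv .\label{modg}
\end{align}

\begin{defi}
The state $\fs$ is regular if $\sum_{u\in\xi\triangle J}(1+|u|)^{-1}=\infty$ for both half-lines $J=\{u\geq0\}$ and $J=\{u<0\}$.
\end{defi}

The integral (\ref{modg}) equals $\pm\log y$ for the two half-lines. So, by monotone convergence, $\fs$ is regular if and only if $|g(iy)|^{\pm1}=o(y)$ for both signs. For regular states we define $H_{\fs,t}$ and $\rho(\fs,t)$ by (\ref{gH}) and (\ref{rho}). They are continuous in $\fs$ by Lemma \ref{lem.N}(ii). We construct the infinite system as a limit of finite ones, following \cite{KT10}.

\begin{lemma}\label{lem.inf}
If finite sets $\xi_n$ converge to a regular state $\fs$, then $P_{\xi_n,t}$ converges to a DPP $P_{\fs,t}$ that depends only on $\fs$ and $t$.
\end{lemma}
\begin{proof}
Each term of (\ref{Esaki}) converges to a limit determined by $\fs$, because $\xi_n\to\xi$ and $\sum_{u\in\xi_n}1/u\to-\beta$. It remains to dominate the terms. Put $E(z)=\prod_{u\in\xi_n}(z-u)$, $Y_u=1+|u|$ and $V_n(y)=\max_\pm|g_{\xi_n}(iy)|^{\pm1}$. For $\Im z\geq1$ we have $E'/E=\log g_{\xi_n}+O(1)$ and $|\Im\log g_{\xi_n}|\leq\pi$. Integrate from $i$ to $iY_u$ and then to $u+iY_u$, using (\ref{Har}). This gives
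\[
|E(u+iY_u)/E(i)|^{\pm1}\leq(CV_n(Y_u))^{Y_u},\qquad u\in\Z .
\]
For $u\in\xi_n$, we have $|\Phi^u_{\xi_n}(v)E'(u)|\leq|E(v+iY_v)|$ and
\[
|E(u+iY_u)/E'(u)|\leq Y_u\prod_{j\geq1}(1+Y_u^2/j^2)\leq e^{\pi Y_u}.
\]
Hence $|\Phi^u_{\xi_n}(v)|\leq(CV_n(Y_u))^{Y_u}(CV_n(Y_v))^{Y_v}$. The function $V_n(y)/y$ is nonincreasing and $\fs$ is regular. So for each $\delta>0$ we have $V_n(y)\leq\delta y$ for all large $y$ and $n$. Since $|I_j(\pm t)|\leq e^t(t/2)^j/j!$, dominated convergence applies.
\end{proof}

By a diagonal argument, $P_{\fs,t}$ is continuous in the regular state $\fs$. If $\sum_{u\in\xi,\,0<|u|\leq L}1/u$ converges as $L\to\infty$, we identify $\xi$ with the state $\lim_L\xi\cap[-L,L]$. For equidistant $\xi$, this gives the infinite system of \cite{Esa14}.

\begin{theorem}\label{thm.inf}
\begin{enumerate}
\item[\rm(i)] Theorems \ref{thm.class} and \ref{thm.relax} remain true if finite configurations are replaced by regular states.
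\item[\rm(ii)] Let $m$ be a probability measure on the regular states. If $\int P_{\fs,t}\,m(d\fs)$ does not depend on $t$, then it is a mixture of sine processes.
\item[\rm(iii)] Suppose that $\sum_{u\in\xi,\,0<|u|\leq L}1/u$ converges as $L\to\infty$. Then $\xi$ is regular, and $\dist(P_{\xi,t},\mu^{\sin}_{\rho(\xi,t)})\to0$ as $t\to\infty$. The distributions $P_{\xi,t}$ converge if and only if
\[
\rho=\lim_{L\to\infty}\frac{|\xi\cap[-L,L]|}{2L}
\]
exists, and the limit is then $\mu_\rho^{\sin}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lem.inf}, regular states produce no new limits. Let $t\geq M$ be bad for $\fs$, and let finite sets $\xi_n$ converge to $\fs$. For large $n$, the time $t$ is bad for $\xi_n$, so (\ref{crit}) holds with some $y_n$. The $y_n$ are bounded, because $|H_{\xi_n,t}(iy)|\geq y-tV_n(y)\geq y/2$ for large $y$ and $n$. Hence (\ref{crit}) holds for $\fs$, and the measure of the bad times is bounded as before.

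(ii) Average over $t\in[T,T+1]$ and use (i). The given measure is within distance $\varepsilon+C_\varepsilon/T$ of a mixture of sine processes. These mixtures form a compact set. Let $T\to\infty$ and then $\varepsilon\to0$.

(iii) The improper integral $\int_1^\infty(\chi(v)-\chi(-v))\,dv/v$ converges. By the second mean value theorem,
\[
\log|g(iy)|=-\int_0^\infty\frac{\chi(v)-\chi(-v)}v\,\frac{v^2}{v^2+y^2}\,dv\to0\qquad(y\to\infty).
\]
So $\xi$ is regular, and (\ref{crit}) fails for all large $t$. This proves the first assertion.

The density of $\xi$ equals $\rho$ if and only if $\varrho(y)\to\rho$. Indeed, both conditions say that the even part of $\chi(y\,\cdot)$ tends weakly-$*$ to the constant $\rho$. Here we use that a bounded even function is determined by its Poisson integral on the imaginary axis.

It remains to compare $\varrho(y)$ with $\rho(\xi,t)$. If $\xi$ is $\emptyset$ or $\Z$, they are the same constant. Otherwise let $w$ be as in (\ref{rho}). Then $\zeta_t=-g(w)\in\HH$ is the critical point of $p_t-\id$, where $p_t$ is the Pick function
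\[
p_t(\zeta)=-g\big(i+\tau(\zeta-1/\zeta)\big).
\]
If $\varrho(y)\to\rho$, then $g(y\,\cdot)\to e^{-i\pi\rho}$ by normality. So $p_t$ tends to the constant $-e^{-i\pi\rho}$. By Lemma \ref{lem.N}(ii), $\zeta_t$ has the same limit, and $\rho(\xi,t)\to\rho$.

If $\varrho(y)$ has no limit, its limit points fill an interval of positive length. Let $\rho'\in(0,1)$ be one of them, with $\varrho(y_n)\to\rho'$ and $y_n\to\infty$. Put $t_n=y_n/\sin(\pi\rho')$ and $\zeta'=-e^{-i\pi\rho'}$. Then $p_{t_n}(\zeta')=-g(i+iy_n)\to\zeta'$. Any subsequential limit $p$ of $p_{t_n}$ fixes $\zeta'$, and $p\neq\id$ because $p(\zeta)=p(-1/\zeta)$. Hence $\zeta_{t_n}\to\zeta'$ and $P_{\xi,t_n}\to\mu^{\sin}_{\rho'}$. Since more than one $\rho'$ is available, $P_{\xi,t}$ does not converge.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL26}
Assiotis, T., Li, F.:
Infinite-dimensional Dyson Brownian motion(s).
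{\sf arXiv:2609.26386}

\bibitem{Bia97}
Biane, P.:
On the free convolution with a semi-circular distribution.
Indiana Univ. Math. J. {\bf 46}, 705-718 (1997)

\bibitem{Bor98}
Borodin, A.:
Biorthogonal ensembles.
Nucl. Phys. B {\bf 536}, 704-732 (1998)

\bibitem{BOO00}
Borodin, A., Okounkov, A., Olshanski, G.:
Asymptotics of Plancherel measures for symmetric groups.
J. Amer. Math. Soc. {\bf 13}, 481-515 (2000)

\bibitem{BO07}
Borodin, A., Olshanski, G.:
Asymptotics of Plancherel-type random partitions.
J. Algebra {\bf 313}, 40-60 (2007)

\bibitem{DLLS00}
Dijksma, A., Langer, H., Luger, A., Shondin, Yu.:
A factorization result for generalized Nevanlinna functions of the class $\mathcal N_\kappa$.
Integral Equations Operator Theory {\bf 36}, 121-125 (2000)

\bibitem{Don74}
Donoghue, W. F.:
Monotone Matrix Functions and Analytic Continuation.
Berlin: Springer, 1974

\bibitem{DJM16}
Duse, E., Johansson, K., Metcalfe, A.:
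The cusp-Airy process.
Electron. J. Probab. {\bf 21} (2016); {\sf arXiv:1510.02057}

\bibitem{Dys62}
Dyson, F. J.:
A Brownian-motion model for the eigenvalues of a random matrix.
J. Math. Phys. {\bf 3}, 1191-1198 (1962)

\bibitem{Esa14}
Esaki, S.:
Noncolliding system of continuous-time random walks.
Pac. J. Math. Ind. {\bf 6} (2014)

\bibitem{GP19}
Gorin, V., Petrov, L.:
Universality of local statistics for noncolliding random walks.
Ann. Probab. {\bf 47}, 2686-2753 (2019)

\bibitem{Hua17}
Huang, J.:
$\beta$-Nonintersecting Poisson random walks: law of large numbers and central limit theorems.
{\sf arXiv:1708.07115}

\bibitem{Joh01}
Johansson, K.:
Discrete orthogonal polynomial ensembles and the Plancherel measure.
Ann. Math. {\bf 153}, 259-296 (2001)

\bibitem{KM59}
Karlin, S., McGregor, J.:
Coincidence probabilities.
Pacific J. Math. {\bf 9}, 1141-1164 (1959)

\bibitem{Kat15}
Katori, M.:
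Determinantal martingales and correlations of noncolliding random walks.
J. Stat. Phys. {\bf 159}, 21-42 (2015)

\bibitem{KT10}
Katori, M., Tanemura, H.:
Non-equilibrium dynamics of Dyson's model with an infinite number of particles.
Commun. Math. Phys. {\bf 293}, 469-497 (2010)

\bibitem{KOR}
K\"onig, W., O'Connell, N., Roch, S.:
Non-colliding random walks, tandem queues, and discrete orthogonal polynomial ensembles.
Electron. J. Probab. {\bf 7}, 1-24 (2002)

\bibitem{Oko01}
Okounkov, A.:
Infinite wedge and random partitions.
Selecta Math. {\bf 7}, 57-81 (2001)

\bibitem{Oko02}
Okounkov, A.:
Symmetric functions and random partitions.
In: Symmetric Functions 2001: Surveys of Developments and Perspectives, pp.~223-252, Dordrecht: Kluwer, 2002

\bibitem{ZDS25}
Zahra, A., Dubail, J., Sch\"utz, G. M.:
Emergent hydrodynamics in an exclusion process with long-range interactions.
{\sf arXiv:2508.09879}

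\bibitem{ZDS26}
Zahra, A., Dubail, J., Sch\"utz, G. M.:
Exact results for the symmetric Dyson exclusion process.
{\sf arXiv:2607.28807}
\end{thebibliography}
\end{document}
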